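# The Approximation Threshold of Single-Path Virtual Network Embedding with Resource Augmentation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The single-path Virtual Network Embedding Problem asks for a cheapest mapping of a virtual network into a capacitated physical network, with one physical path for each virtual link. Feasibility is NP-hard, so an efficient algorithm must be allowed to exceed capacities. This work determines how much bandwidth and cost it must give up, for undirected networks of arbitrary topology with polynomially bounded integer bandwidth demands.

Let $n$ be the number of physical nodes and $m$ the number of virtual links. For every rational $b\in[1/2,1]$ and every $\varepsilon>0$, a randomized polynomial-time algorithm embeds any feasible instance with node overload $n^\varepsilon$, link overload $m^b n^\varepsilon$, and cost at most $m^{1-b}n^\varepsilon$ times the optimum. The exponents of $m$ are optimal unless NP = RP. Even with node overload $m^{1-\varepsilon}$, it is NP-hard to reach link overload $m^{1/2-\varepsilon}$, or link overload $m^b$ together with cost ratio $m^c$ when $b+c<1$.

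**Keywords:** Virtual Network Embedding. Unsplittable Routing. Resource Augmentation. Approximation Algorithms. Hardness of Approximation.

## 1 INTRODUCTION

Network virtualization lets a provider run a customer's network on shared equipment. Each virtual node needs a host with enough processing capacity, and each virtual link needs a route with enough bandwidth. Choosing hosts and routes is the Virtual Network Embedding Problem (VNEP).

Moura (2015) isolated a basic version of the problem. Both networks are undirected, there are no location constraints, hosts are distinct, and every link follows a single path. The objective is the total bandwidth consumed. That work shows that finding any feasible embedding is NP-hard, which excludes approximation in the usual sense, and then develops an exact Branch & Price algorithm.

The hardness proof comes from Bin Packing and depends on capacities being met exactly. It leaves open what an efficient algorithm can do with spare capacity. Two facts suggest that little should be needed. Bin Packing becomes easy when the bins are enlarged. Also, once the hosts are fixed, randomized rounding finds single paths with logarithmic overload (RAGHAVAN; THOMPSON, 1987).

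This work shows that choosing hosts and single paths together requires a polynomial amount of spare bandwidth, and finds the exponent. Write $n$ for the number of physical nodes and $m$ for the number of virtual links. On a feasible instance, an *$(\alpha,\beta,\gamma)$-algorithm* overloads nodes by a factor at most $\alpha$, overloads links by a factor at most $\beta$, and pays at most $\gamma$ times the optimal cost. Node overload $\alpha$ allows up to $\alpha$ virtual nodes on a host. Section 3.1 gives the formal definitions.

**Theorem 1.1.** *Fix rationals $b,c\ge0$ and a constant $c_0\ge1$. Consider undirected instances with integer bandwidth demands at most $n^{c_0}$.*

1. *If $b\ge1/2$ and $b+c\ge1$, then for every $\varepsilon>0$ there is a randomized polynomial-time $(n^\varepsilon,\ m^bn^\varepsilon,\ m^cn^\varepsilon)$-algorithm. In quasi-polynomial time, each factor $n^\varepsilon$ can be replaced by $\log^{O(1)}n$.*
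2. *For every other pair $(b,c)$, there is an $\varepsilon>0$ for which no such polynomial-time algorithm exists, unless NP = RP.*

The contributions are:

- an algorithm for arbitrary virtual and physical topologies, with link overload about $\sqrt m$ and an adjustable trade-off between overload and cost;
- matching lower bounds along the whole trade-off, which hold for planar virtual networks of maximum degree four;
- W[1]-hardness of the same gaps for general virtual networks, with $m$ as the parameter;
- a lower bound of $m^{1-\varepsilon}$ for the model in which a link may only use edges that could carry it alone.

The exponents have a short explanation. The algorithm replaces the virtual network by a tree, and must therefore compare one heavy link with a bundle of light ones. The largest demand of a bundle determines which physical edges it can use, while the total demand determines how much bandwidth it consumes. We build the tree from the demands raised to the power $1/b$. This loses a factor $m^b$ on the largest demand and $m^{1-b}$ on the total. The lower bound shows that this conflict affects every efficient algorithm.

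Chapter 2 reviews earlier work. Chapter 3 defines the problem and proves the lower bounds. Chapter 4 develops three components, which Chapter 5 assembles into the algorithm. Chapter 6 concludes.

## 2 RELATED WORK

Section 2.1 covers results on embedding. Section 2.2 identifies the techniques taken from elsewhere and states the results used without proof.

### 2.1 Virtual Network Embedding

Table 2.1 lists the closest results with worst-case guarantees. Their models differ in the ways described below.

Table 2.1: Results on capacity overload

| Reference | Virtual network | Result |
|---|---|---|
| Dutta et al. (2012) | tree | link factor $n^{1-\varepsilon}$ is hard, with no node overload |
| Bansal et al. (2015) | tree of depth $d$ | factor $O(d^2\log(nd))$ in time $n^{O(d)}$ |
| Bansal et al. (2015) | uniform complete graph | polylogarithmic factor |
| Rost and Schmid (2018) | directed | node factor below 2 is hard; link factor $\Theta(\log n/\log\log n)$ is hard |
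| This work | arbitrary undirected | link exponent is exactly $1/2$, with node overload $n^\varepsilon$ and polynomially bounded demands |

Dutta et al. (2012) place virtual machines on the leaves of a tree network. Their polynomial lower bound comes from 3-Partition and needs node capacities to be respected exactly. The lower bounds of Chapter 3 survive polynomial overloads on nodes and links at the same time.

Bansal et al. (2015) minimize the congestion of nodes and links for two classes of workloads. For trees they round a linear program whose variables are conditioned on the placement of all ancestors. Rost, Döhne and Schmid (2019) give approximations with running time exponential in the treewidth of the requests.

Rost and Schmid (2018) study many directed variants, some with explicit placement and routing restrictions. Their approximate embeddings may send a link only through edges whose capacity is at least its demand. Their bound on link overload assumes that NP has no randomized algorithms of time $n^{O(\log\log n)}$. Theorem 3.3(C) treats this routing rule in undirected networks.

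Moura (2015) and Moura, Gaspary and Buriol (2018) solve the single-path problem exactly. The experiments of the former suggest that running time depends mainly on the size of the virtual network. Theorem 3.3 shows that this has no fixed-parameter counterpart in the worst case, even with large overloads, unless FPT = W[1]. Benhamiche et al. (2025, 2026) study uniform demands and the polytope of the exact problem.

### 2.2 Decomposition and Rounding

Räcke (2002) showed that one tree can approximate all flow problems in a graph. We apply the following constructive version to the *virtual* network.

**Theorem 2.1** (HARRELSON; HILDRUM; RAO, 2003). *Let $G$ be a connected graph with at most $n$ nodes and positive integer capacities bounded by a polynomial in $n$. In polynomial time one can compute a rooted tree $T$ of depth $O(\log n)$, with leaf set $V(G)$, that has the following property. Give each tree edge the total capacity of the edges of $G$ whose ends it separates. Then any multicommodity demand between leaves that fits in $T$ can be routed fractionally in $G$ with congestion $O(\log^2n\log\log n)$.*

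**Theorem 2.2** (BARTAL, 1996). *For a metric on $n$ points, possibly with infinite distances, one can sample in polynomial time a partition into sets of diameter at most 1 that splits each ball of radius $\delta$ with probability $O(\delta\log n)$.*

We also use the Chernoff bound. If $X$ is a sum of independent variables in $[0,u]$, then for $0<\xi\le1$ and $z>0$,

$$\Pr\big[X>(1+\xi)\,\mathbb EX+uz/\xi\big]\le e^{-z}.\tag{2.1}$$

Two components of the algorithm adapt known methods. Section 4.2 follows the partial tree embeddings of Haeupler, Hershkowitz and Zuzic (2021), their use in routing by Ghaffari, Haeupler and Zuzic (2021), and the reweighting method of Räcke (2008). Section 4.3 is a version of the rounding of Bamas, Li and Rohwedder (2025). Both are proved here in the form required. The new steps are the reduction of Section 3.2, the powered demands of Section 4.1, and the labeling model of Chapter 5.

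## 3 VIRTUAL NETWORK EMBEDDING PROBLEM

### 3.1 Problem Definition

An instance consists of a substrate $G^S=(V^S,E^S)$ with $n$ nodes and a virtual network $G^V=(V^V,E^V)$ with $m\ge1$ links. Both graphs are simple, connected and undirected. Substrate nodes and edges have capacities $C_s$ and $B_e$. Virtual nodes and links have demands $C_v$ and $B_k$. All these numbers are positive integers.

An *embedding* is a map $f:V^V\to V^S$ together with a simple path $P_k$ from $f(u)$ to $f(v)$ for each link $k=(u,v)$. The path is empty if $f(u)=f(v)$.

- Its *cost* is $\sum_kB_k|P_k|$.
- Its *node overload* is the least $\alpha$ such that every node $s$ hosts at most $\alpha$ virtual nodes, of total demand at most $\alpha C_s$.
- Its *link overload* is $\max_e\sum_{k:e\in P_k}B_k/B_e$.
- It is *valid* if $B_k\le B_e$ whenever $e\in P_k$.

An embedding is *feasible* if both overloads are at most 1. This is the notion used by Moura (2015). Let OPT be the least cost of a feasible embedding. A feasible instance satisfies $|V^V|\le n$ and

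$$\sum_kB_k\le\mathrm{OPT}\le n\sum_kB_k.\tag{3.1}$$

An *$(\alpha,\beta,\gamma)$-algorithm* takes a feasible instance and, with probability at least $2/3$, returns an embedding with node overload at most $\alpha$, link overload at most $\beta$ and cost at most $\gamma\,\mathrm{OPT}$. The embedding need not be valid.

### 3.2 Complexity

The reduction starts from two connected oriented simple graphs $F$ and $F'$, where $F$ has $r\ge1$ arcs. It uses integers $2\le R\le g$. Both networks are built by the same rule, with numbers read as demands in one and as capacities in the other.

Each vertex of the oriented graph becomes a *hub*. Each arc $(u,v)$ becomes a *ladder*, made of:

- a *tail rail*, which is a path of $g$ nodes of CPU value 1, with edges of bandwidth $g^3$;
- a *head rail*, which is a path of $g$ nodes of CPU value $g$, with edges of bandwidth $g^2$;
- $g$ *rungs* of bandwidth 1, which join corresponding nodes of the two rails.

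One *spoke* joins hub $u$ to the first node of the tail rail. Another joins hub $v$ to the first node of the head rail. Spokes are paths with edges of bandwidth $R$. Hubs and inner nodes of spokes have CPU value 1.

**Virtual network.** Apply the rule to $F$, with spokes of one edge. Then $m=3rg$.

**Substrate network.** Apply the rule to $F'$, with spokes of $Z=g^4$ edges.

Set $\Omega=3rRZ$.

**Lemma 3.1.** *If $F'$ contains a copy of $F$, then the instance is feasible and $\mathrm{OPT}\le\Omega$.*

*Proof.* Map each hub, ladder and spoke to its counterpart in the copy. The cost is
$$r\big((g-1)(g^3+g^2)+g+2RZ\big)\le r(Z+2RZ)\le\Omega.\qquad\square$$

**Lemma 3.2.** *Suppose that there is no homomorphism from $F$ to $F'$. Consider an embedding with node overload less than $g$ that is valid or has link overload less than $R$. Then its link overload is at least $g/(2R)$, and its cost is at least $\Omega g/(3rR)$.*

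*Proof.* Consecutive values among $1,R,g^2,g^3$ differ by a factor at least $R$. Link overload less than $R$ therefore implies validity, so the embedding is valid in both cases.

By validity, the links of a virtual rail use only rail edges. Its $g$ nodes cannot all share one host. Hence they lie in a single substrate rail, and at least one of its links has a nonempty path. A virtual tail rail cannot lie in a head rail, by validity. A virtual head rail cannot lie in a tail rail, since the node overload would be at least $g$. Thus every rail goes to a rail of its own kind.

Delete the rungs of the substrate. The remaining components correspond to the vertices of $F'$. Let $\psi(v)$ be the vertex whose component hosts hub $v$. Virtual spokes cannot use rungs. So, for an arc $(u,v)$ of $F$, the tail rail lies in the ladder of an arc leaving $\psi(u)$, and the head rail lies in the ladder of an arc entering $\psi(v)$.

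If these two ladders always coincided, $\psi$ would be a homomorphism. Hence they differ for some arc. Each of the $g$ virtual rungs of that arc must leave the first ladder, and must traverse one of its two spokes completely. One spoke then carries at least $g/2$ units. The cost is at least $gZ=\Omega g/(3rR)$. □

**Theorem 3.3.** *Fix $0<\varepsilon<1$ and one of the following properties of an embedding, where $b,c\ge0$ are fixed rationals.*

- *(A) Its link overload is at most $m^b$, where $b<1/2$.*
- *(B) Its link overload is at most $m^b$ and its cost is at most $m^c\Omega$, where $b+c<1$.*
- *(C) It is valid, and it has either link overload at most $m^{1-\varepsilon}$ or cost at most $m^{1-\varepsilon}\Omega$.*

*Given an instance and a number $\Omega$, it is NP-hard to distinguish between two cases:*

- *some feasible embedding costs at most $\Omega$;*
- *no embedding with node overload at most $m^{1-\varepsilon}$ has the property.*

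*This holds even when $G^V$ is planar of maximum degree four, $n\le m^4$, and all demands and capacities are at most $n$. Without the restrictions on $G^V$ and on the size of the substrate, the distinction is W[1]-hard with parameter $m$.*

*Proof.* Take $g=(3r)^t$ for a large constant $t$. Then $m=g^{1+1/t}$ and $g/(3r)=g^{1-1/t}$. Take $R=\lfloor m^b\rfloor+1\le2m^b$ in cases (A) and (B), and $R=2$ in case (C). For large enough $t$ we have $m^{1-\varepsilon}<g$ and $R\le g$. We also have:

- $g/(2R)>m^b$ in case (A);
- $g/(3rR)>m^c$ in case (B);
- both $g/(2R)>m^{1-\varepsilon}$ and $g/(3rR)>m^{1-\varepsilon}$ in case (C).

By Lemmas 3.1 and 3.2, the first case of the theorem holds if $F'$ contains $F$. The second holds if there is no homomorphism from $F$ to $F'$.

For NP-hardness, use 3-colorability of connected planar graphs of maximum degree four (GAREY; JOHNSON; STOCKMEYER, 1976). Let $F$ be any orientation of the input. Let $F'$ have the vertices $(v,i)$ for $i\in\{1,2,3\}$, with an arc from $(u,i)$ to $(v,j)$ whenever $(u,v)$ is an arc and $i\ne j$. This graph is connected. A proper coloring gives a copy of $F$ in $F'$, and the second coordinate of a homomorphism is a proper coloring.

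Replacing arcs by ladders preserves planarity and the degree bound. Moreover $g^3\le n\le30rg^4\le m^4$.

For W[1]-hardness, use Clique on connected graphs (DOWNEY; FELLOWS, 1995). Let $F$ be the transitive tournament of the required size. Let $F'$ be the input graph, oriented along a linear order. A copy of $F$, a homomorphism from $F$, and a clique of that size exist under the same condition. Here $m$ depends only on the clique size. □

**Corollary 3.4.** *Part 2 of Theorem 1.1 holds.*

*Proof.* Either $b<1/2$ or $b+c<1$. On the NP-hard instances, $n^\varepsilon\le m^{4\varepsilon}$. Choose $\varepsilon<1/8$ so that $b+4\varepsilon<1/2$ in the first case, or $b+c+8\varepsilon<1$ in the second. Run the supposed algorithm for its time bound and check its output. This decides the gap problem (A) or (B), with these enlarged exponents and node overload $m^{1/2}$, with one-sided error. □

## 4 DECOMPOSITION

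Fix a feasible instance with polynomially bounded bandwidth demands, an optimal embedding $(f^*,P^*)$, and a rational $b\in[1/2,1]$. The optimal embedding is used only in the analysis. We assume that $n$ exceeds a suitable constant, since smaller instances can be solved by enumeration. The notation $\tilde O$ hides powers of $\log n$.

Truncate all edge capacities at $\sum_kB_k$. This does not change the feasible embeddings. Round each demand $B_k$ down to a power of two $d_k$, called its *class*. There are $O(\log n)$ classes. Restoring the demands at the end at most doubles the link loads and the cost.

### 4.1 A Tree for the Virtual Network

Give link $k$ the weight $w_k=\lceil d_k^{1/b}\rceil$, and apply Theorem 2.1 to $G^V$ with these weights as capacities. Suppress nodes with one child, so that the resulting tree $T$ has at most $2n$ edges. Let $D=O(\log n)$ bound the number of nodes on a path of $T$.

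Write $T_k$ for the tree path between the ends of link $k$. For a tree edge $t$, let $E_t=\{k:t\in T_k\}$. This set is nonempty because $G^V$ is connected. Define

$$W_t=\sum_{k\in E_t}w_k,\qquad S_t=\sum_{k\in E_t}d_k,\qquad M_t=\max_{k\in E_t}d_k.$$

Let $S_{t,d}$ be the part of $S_t$ contributed by class $d$.

**Lemma 4.1.** *There are a number $1\le\Lambda=O(\log^4n)$ and distributions $\pi_a$ on $V^V$, one for each tree node $a$, with the following properties. For a leaf $v$, the distribution $\pi_v$ is concentrated on $v$. Each tree edge $t=(a,a')$ has a random path $\omega_t$ in $G^V$ whose ends are independent with laws $\pi_a$ and $\pi_{a'}$. For every link $k$,*

$$\sum_tW_t\Pr[k\in\omega_t]\le\Lambda\,d_k^{1/b}.\tag{4.1}$$

*Proof.* For an inner node $a$, choose a link $k$ with $a\in T_k$, with probability proportional to $w_k$. Then choose one of its ends at random. This defines $\pi_a$.

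For each $t=(a,a')$ and each pair of leaves $x,y$, create a demand $W_t\pi_a(x)\pi_{a'}(y)$. Send it in $T$ from $x$ to $a$, across $t$, and from $a'$ to $y$.

Let $w(a)$ be the weight of the links whose tree paths contain $a$. Let $w(a,t')$ be the weight of those whose tree paths also contain the edge $t'$. The total amount sent between $a$ and its sampled leaves is $\sum_{t\ni a}W_t\le2w(a)$. The path from $a$ to a sampled leaf is part of the chosen $T_k$. It therefore contains $t'$ with probability at most $w(a,t')/w(a)$.

Thus the load on $t'$ is at most
$$W_{t'}+2\sum_aw(a,t')\le(1+2D)W_{t'}.$$
By Theorem 2.1, all these demands can be routed in $G^V$ with congestion $O(\log^4n)$. Let $\omega_t$ sample its two ends and then a path from this routing. Since $w_k\le2d_k^{1/b}$, inequality (4.1) follows. □

The number $\Lambda$ can be taken to depend only on $n$ and the bound on the demands. Let $K\ge1$ be a parameter, and set

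$$\sigma=\Lambda D\,m^{1-b},\qquad\theta=K\Lambda\,m^b.$$

The next lemma is the source of both exponents in Theorem 1.1.

**Lemma 4.2.** *Each tree edge $t=(a,a')$ has a random simple path $Q_t$ in $G^S$, whose ends are independent with laws $f^*(\pi_a)$ and $f^*(\pi_{a'})$, such that:*

1. *$\sum_tS_t\Pr[e\in Q_t]\le\sigma B_e$ for every substrate edge $e$;*
2. *$\sum_tS_t\,\mathbb E|Q_t|\le\sigma\,\mathrm{OPT}$;*
3. *$Q_t$ contains an edge of capacity less than $M_t/\theta$ with probability at most $1/K$.*

*Proof.* Obtain $Q_t$ by replacing each link $k$ of $\omega_t$ with $P_k^*$ and removing cycles.

Fix a link $k$ and put $y_t=\Pr[k\in\omega_t]$. There are at most $Dm$ pairs $(t,j)$ with $j\in E_t$. Hölder's inequality, the bound $y_t^{1/b}\le y_t$, and (4.1) give

$$\sum_tS_ty_t=\sum_t\sum_{j\in E_t}d_jy_t\le(Dm)^{1-b}\Big(\sum_tW_ty_t\Big)^{b}\le(Dm)^{1-b}\Lambda^bd_k\le\sigma d_k.$$

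Summing over the links with $e\in P_k^*$ proves item 1. Multiplying by $|P_k^*|$ and summing over all links proves item 2.

Every edge of $P_k^*$ has capacity at least $d_k$. So the event in item 3 requires $\omega_t$ to contain a link with $d_k<M_t/\theta$. Since $W_t\ge M_t^{1/b}$, inequality (4.1) bounds the probability for each such link by $\Lambda\theta^{-1/b}$. The sum over links is at most
$$m\Lambda\theta^{-1/b}=\Lambda/(K\Lambda)^{1/b}\le1/K.\qquad\square$$

### 4.2 Hierarchies for the Substrate

A *hierarchy* $H$ on a graph consists of:

- partitions of the nodes at levels $0,\dots,I$, each refining the next, with singletons at level 0;
- a *center* in each part;
- for each part $Y$ below level $I$, a path $p_Y$ from its center to the center of its parent;
- a number $\kappa_Y\ge0$ for each part, with $\kappa_Y=0$ at level $I$;
- a set $U_H$ of *kept* nodes.

The parts are called *clusters*. Clusters at different levels are regarded as distinct.

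**Lemma 4.3.** *Consider a graph $(V,E)$ on $n$ nodes, not necessarily connected, with positive integer capacities $B_e$. Let $\ell\ge1$ and $0<\eta<1$. Assume that the capacities, $\ell$ and $1/\eta$ are polynomially bounded. In polynomial time, with failure probability at most $2^{-n}$, one can compute a list of $J=\lceil n^3/\eta^2\rceil$ hierarchies with $I=O(\log n)$ such that, for some $A=O(\eta^{-1}\log^3n)$:*

1. *each node is kept in at least $(1-\eta)J$ hierarchies;*
2. *each path $p_Y$ has at most $A\ell$ edges;*
3. *if weighted paths of at most $\ell$ edges load each edge $e$ by at most $B_e$, then for every cluster $Y$ of every $H$, the paths with one end in $Y\cap U_H$ and the other outside $Y$ have total weight at most $\kappa_Y$;*
4. *for every edge $e$, $\ \frac1J\sum_H\sum_{Y\in H:\,e\in p_Y}\kappa_Y\le AB_e$.*

*Proof.* If $E$ is empty, use singletons at all levels and keep every node. Otherwise, we first construct one hierarchy from a probability vector $z$ on $E$.

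*One hierarchy.* Put $x_e=(z_e+1/|E|)/B_e$. Then $\sum_eB_ex_e=2$ and $x_{\max}/x_{\min}\le2|E|B_{\max}$. Let $\Delta_i=2^ix_{\min}$, and let $\delta$ be a sufficiently small constant times $\eta/(I\log n)$. Choose $I=O(\log n)$, independently of $z$, so that $\ell x_{\max}\le\delta\Delta_I/2$.

Let $\mathrm{dist}_i$ be the shortest-path metric for the edge lengths
$$x_e/\Delta_i+\delta/(2\ell).$$
Apply Theorem 2.2 to each of these metrics. Level $i$ of the hierarchy is the common refinement of the partitions sampled for $i,\dots,I$. All edges are longer than 1 at level 0, so its clusters are singletons.

Keep a node if, for every $i$, its $\mathrm{dist}_i$-ball of radius $\delta$ is not split by the $i$-th partition. Each node is kept with probability at least $1-\eta/2$. The metrics decrease with $i$. Hence the level-$i$ cluster of a kept node contains its whole $\mathrm{dist}_i$-ball of radius $\delta$.

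Choose centers arbitrarily. For a cluster $Y$ at level $i<I$, let $p_Y$ be a shortest path for $\mathrm{dist}_{i+1}$. Its length in that metric is at most 1. It therefore has at most $2\ell/\delta$ edges, which gives item 2, and $x(p_Y)\le2\Delta_i$. Define
$$\kappa_Y=\frac2{\delta\Delta_i}\sum_{e\text{ with an end in }Y}B_ex_e.$$

Consider a path of at most $\ell$ edges from $Y\cap U_H$ to the outside of a level-$i$ cluster $Y$. Take its initial segment up to the first node outside $Y$. All edges of this segment have an end in $Y$, and its level-$i$ length exceeds $\delta$. The terms $\delta/(2\ell)$ contribute at most $\delta/2$. So its $x$-length exceeds $\delta\Delta_i/2$.

For $i<I$, summing over the weighted paths gives item 3. For $i=I$, no such path exists, by the choice of $I$.

Put $\lambda_e=\sum_{Y:e\in p_Y}\kappa_Y/B_e$. An edge meets at most two clusters of each level, so
$$\sum_e\Big(z_e+\frac1{|E|}\Big)\lambda_e=\sum_Y\kappa_Y\,x(p_Y)\le\Gamma,\qquad\Gamma:=16I/\delta.$$
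In particular, $\sum_ez_e\lambda_e\le\Gamma$ and $\lambda_e\le|E|\Gamma$. Both bounds hold for every outcome of the sampling.

*The list.* Construct $J$ hierarchies in sequence. Let $L_e$ be the sum of $\lambda_e/(|E|\Gamma)$ over the previous rounds, and take $z_e$ proportional to $2^{\lfloor L_e\rfloor}$.

Let $\Phi=\sum_e2^{L_e}$, so that $2^{L_e}/\Phi\le2z_e$. Since $2^y\le1+y$ on $[0,1]$, a round multiplies $\Phi$ by at most $1+2/|E|$. At the end, $L_e\le\log_2|E|+3J/|E|$. The average of $\lambda_e$ is thus at most $4\Gamma$, which gives item 4.

Whatever happened earlier, a round fails to keep a given node with probability at most $\eta/2$. By the Azuma–Hoeffding inequality, item 1 fails with probability at most $ne^{-J\eta^2/2}\le2^{-n}$. □

### 4.3 Labeling a Tree under Packing Constraints

Consider a tree with at most $\tau\ge2$ edges, in which every node chooses one of at most $\lambda$ labels. For each edge, each pair of labels on its ends is either forbidden or has a load vector in $\mathbb Q_{\ge0}^N$. A *labeling* must avoid forbidden pairs. Its load is the sum of the vectors of its edges.

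**Lemma 4.4.** *For every integer $h\ge1$, there is an algorithm with running time $(\tau\lambda N)^{O(h)}$, times a polynomial in the bit length, that does one of the following. It correctly reports that no labeling has load at most 1 in every coordinate, or it returns a labeling. With probability at least $9/10$, the returned labeling has load $O(h^2\tau^{1/h}\log(10Nh))$ in every coordinate.*

*Proof.* Let $r=\lceil\tau^{1/h}\rceil$. A *piece* is a subtree with at most two marked nodes, which include all its nodes incident to outside edges.

*Splitting.* A piece with at most $rs$ edges can be split into $O(r)$ edge-disjoint pieces with at most $s$ edges each. To see this, root it. Repeatedly select a deepest node with at least $s$ remaining edges below it, and remove those edges. At most $r$ nodes are selected. Add the root and the marked nodes, and close the set under lowest common ancestors. The resulting set $Z$ has $O(r)$ nodes.

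Cut the piece at every node of $Z$. Each fragment has at most $s$ edges and contains one or two nodes of $Z$. The fragments with two such nodes form a tree on $Z$. Greedily merge the other fragments attached to the same node into groups of at most $s$ edges. At each node, at most one group has $s/2$ edges or fewer. This gives $O(r)$ child pieces, whose marked nodes are their nodes in $Z$.

Start from the whole tree with no marked node, and split with $s=r^{h-1},\dots,r,1$. In the last step, let $Z$ contain all nodes of the piece. The pieces at depth $h$ are then single edges with both ends marked.

*Linear program.* A *state* is a chain of pieces descending from the whole tree, together with labels for the marked nodes of each piece. There are at most $(h+1)\tau\lambda^{2h}$ states. A state $\varphi$ has a mass $y_\varphi\ge0$ and a vector $v_\varphi$ with $0\le v_\varphi\le y_\varphi\mathbf1$. The initial state has mass 1.

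At depth $h$, the vector $v_\varphi$ equals $y_\varphi$ times the load of the labeled edge. Forbidden pairs have mass zero.

At a smaller depth, $v_\varphi$ is the sum of the vectors of all immediate successors of $\varphi$. For each node of the set $Z$ of its last piece, introduce nonnegative masses on that node's labels, summing to $y_\varphi$. For a marked node, the mass is concentrated on the label prescribed by $\varphi$. For each child piece, require the masses of the corresponding successors to have these one-node marginals.

A labeling of load at most 1 gives a solution of this program. If the program is infeasible, report so.

*Rounding.* Activate the initial state. For each active state $\varphi$, independently, sample labels for $Z$ along the tree formed by the child pieces, using conditional probabilities. This activates one successor for each child piece. A successor $\varphi'$ is activated with probability $y_{\varphi'}/y_\varphi$. Shared nodes are marked, so the labels are consistent.

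Let $X_j$ be the sum of $v_\varphi/y_\varphi$ over the active states at depth $j$. Then $X_0\le\mathbf1$, and $X_h$ is the final load. Given depth $j$, each coordinate of $X_{j+1}$ is a sum of independent variables in $[0,O(r)]$, one for each active state. Its mean is the corresponding coordinate of $X_j$.

By (2.1) and a union bound, with probability at least $9/10$,
$$X_{j+1}\le(1+1/h)X_j+O(hr\log(10Nh))\,\mathbf1\qquad\text{for all }j<h.$$
Iterating this inequality proves the lemma. □

## 5 APPROXIMATION ALGORITHM

The algorithm chooses labels for the nodes of $T$ and then routes each link through a hierarchy. Lemma 4.2 associates an inner node of $T$ with a distribution on the substrate. We represent that distribution by a short list of samples, and use a majority vote to decide whether it lies in a cluster.

Fix an integer $1\le h\le\log_2n$, and set
$$K=48\lceil n^{1/h}\rceil,\qquad q=12h,\qquad\eta=\frac1{2qD}.$$
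A *scale* is a power of two between 1 and $2Kn$. For a class $d$, let $G_d$ be the spanning subgraph of the substrate formed by the edges with $B_e\ge d/\theta$.

**Algorithm 1: Single-path embedding**

1. Compute the tree $T$ of Section 4.1.
2. For each class $d$ and scale $\ell$, apply Lemma 4.3 to $G_d$. Call the resulting list $\mathcal H_{d,\ell}$.
3. For $j=0,1,\dots,\lceil\log_2n\rceil$, apply Lemma 4.4 to the model of Section 5.1 with $\Omega=2^j\sum_kB_k$. Stop at the first labeling returned.
4. Read the node map $f$ from the labels of the leaves.
5. Route the links as described in Section 5.2.

In Sections 5.1 and 5.2 we assume that all calls in Step 2 succeed.

### 5.1 The Labeling Model

The label of a tree node $a$ contains a tuple $X_a\in(V^S)^q$. Unless $a$ is the root, it also contains a scale $\ell_t$ for the edge $t$ to its parent. At a leaf $v$, all entries of $X_v$ must be equal, and their common value is $f(v)$.

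A cluster *holds* a tuple if it contains more than half of its entries. A cluster $Y$ of a hierarchy $H$ *splits* the tree edge $t=(a,a')$ if:

- $H$ keeps all entries of $X_a$ and $X_{a'}$; and
- $Y$ holds exactly one of the two tuples.

The model has the following constraints:

$$|f^{-1}(s)|\le1,\qquad\sum_{v:f(v)=s}C_v\le C_s\qquad\forall s\in V^S,\tag{5.1}$$

$$\sum_tS_t\ell_t\le3K\sigma\Omega,\tag{5.2}$$

$$\sum_{t:\ \ell_t\le\ell,\ Y\text{ splits }t}S_{t,d}\le K\sigma\kappa_Y\qquad\forall d,\ \ell,\ H\in\mathcal H_{d,\ell},\ Y\in H.\tag{5.3}$$

Each left side is a sum of nonnegative terms that depend only on the labels at the ends of one tree edge. For (5.1), charge each leaf to its incident edge. If a right side is zero, forbid the label pairs that contribute to that constraint. Divide every other constraint by its right side. The model then has the form required by Lemma 4.4.

**Lemma 5.1.** *If $\Omega\ge\mathrm{OPT}$, then some labeling satisfies (5.1)–(5.3).*

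*Proof.* Take the paths $Q_t$ of Lemma 4.2. Let $\ell_t$ be the least power of two that is at least $\max\{1,K\,\mathbb E|Q_t|\}$. It is a scale, and $\ell_t\le1+2K\,\mathbb E|Q_t|$. By (3.1) and Lemma 4.2,
$$\sum_tS_t\ell_t\le D\sum_kd_k+2K\sigma\,\mathrm{OPT}\le3K\sigma\,\mathrm{OPT}.$$
This gives (5.2).

Call an outcome of $Q_t$ *good* if it has at most $\ell_t$ edges, all of capacity at least $M_t/\theta$. By Markov's inequality and Lemma 4.2, it is good with probability at least $1-2/K$.

Sample all entries of all tuples independently, drawing those of $X_a$ from $f^*(\pi_a)$. At the leaves this gives $f=f^*$, so (5.1) holds.

Fix a constraint (5.3), with indices $d,\ell,H,Y$. Call $t$ *relevant* if $\ell_t\le\ell$ and $S_{t,d}>0$. For a relevant $t$, let $y_t$ be the probability that $Q_t$ is good and has one end in $Y\cap U_H$ and the other outside $Y$.

A relevant edge has $M_t\ge d$. Its good outcomes therefore lie in $G_d$ and have at most $\ell$ edges. Give each such outcome the weight $S_{t,d}/\sigma$ times its probability. By Lemma 4.2, these weighted paths together respect the capacities. Item 3 of Lemma 4.3 gives
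$$\sum_{t\text{ relevant}}S_{t,d}\,y_t\le\sigma\kappa_Y.$$
Hence the relevant edges with $y_t\ge1/K$ contribute at most $K\sigma\kappa_Y$ to the constraint, even if all of them are split. It remains to show that, with positive probability, no other relevant edge is split in any constraint.

Let $t=(a,a')$ be relevant with $y_t<1/K$. Let $u$ be the probability of $Y\cap U_H$ under $f^*(\pi_a)$. Let $u'$ be the probability of $V^S\setminus Y$ under $f^*(\pi_{a'})$. The ends of $Q_t$ are independent, so
$$uu'\le y_t+2/K<3/K.$$

Suppose that $Y$ splits $t$ and holds $X_a$. Then at least $q/2$ entries of $X_a$ lie in $Y\cap U_H$, and at least $q/2$ entries of $X_{a'}$ lie outside $Y$. This has probability at most
$$2^qu^{q/2}\cdot2^q(u')^{q/2}\le(48/K)^{q/2}\le n^{-6}.$$
The same bound holds with $a$ and $a'$ exchanged.

There are at most $2n$ tree edges and $O(\log^2n)$ pairs $(d,\ell)$. Each list has $\tilde O(n^3)$ hierarchies, each with $\tilde O(n)$ clusters. The union bound is therefore $\tilde O(1/n)<1$, and some outcome satisfies all constraints. □

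### 5.2 Routing

**Lemma 5.2.** *Suppose that a labeling satisfies (5.1)–(5.3) with all right sides multiplied by $\rho\ge1$. In polynomial time, with probability at least $9/10$, one can extend $f$ to an embedding with node overload at most $\rho$, link overload $\tilde O(\rho K\sigma+\theta)$, and cost $\tilde O(\rho K\sigma\Omega)$.*

*Proof.* The node bound follows from (5.1). Note that $A=\tilde O(1)$ in Lemma 4.3, because $1/\eta=O(\log^2n)$.

*Paths.* For a link $k=(u,v)$, let $\ell(k)=\max_{t\in T_k}\ell_t$. Call $H\in\mathcal H_{d_k,\ell(k)}$ *admissible* for $k$ if it keeps all entries of all tuples on $T_k$. There are at most $qD$ such entries. By item 1 of Lemma 4.3, at least half of the list is admissible. Choose an admissible hierarchy uniformly at random, independently for each link.

Let $Y$ be a cluster of an admissible hierarchy that contains exactly one of $f(u)$ and $f(v)$. We say that $Y$ *separates* $k$. It holds exactly one of $X_u$ and $X_v$. Following $T_k$ from $u$ to $v$, we conclude that

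$$Y\text{ splits some }t\in T_k,\text{ and this edge has }\ell_t\le\ell(k).\tag{5.4}$$

Since $S_{t,d_k}>0$, constraint (5.3) forces $\kappa_Y>0$. So $Y$ is not at the top level, and $f(u)$ and $f(v)$ share a top-level cluster.

Follow the paths $p_Y$ upward from both hosts to the center of their lowest common cluster. This uses exactly the clusters that separate $k$. Remove cycles, and call the result $P_k$. It lies in $G_{d_k}$ and has at most $2IA\,\ell(k)$ edges.

*Cost.* By (5.2),
$$\sum_kd_k|P_k|\le2IA\sum_kd_k\sum_{t\in T_k}\ell_t=2IA\sum_tS_t\ell_t=\tilde O(\rho K\sigma\Omega).$$

*Link overload.* Fix $d$, $\ell$, a hierarchy $H\in\mathcal H_{d,\ell}$ and a cluster $Y$ of $H$. Consider the links of class $d$ with $\ell(k)=\ell$ for which $H$ is admissible and which $Y$ separates. Charge each of them to an edge $t$ given by (5.4). An edge $t$ receives demand at most $S_{t,d}$. By (5.3), these links have total demand at most $\rho K\sigma\kappa_Y$.

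A link chooses any given hierarchy with probability at most $2/J$. By item 4 of Lemma 4.3, the expected load on a substrate edge $e$ is at most
$$\sum_{d,\ell}\frac2J\sum_{H\in\mathcal H_{d,\ell}}\ \sum_{Y\in H:\,e\in p_Y}\rho K\sigma\kappa_Y=\tilde O(\rho K\sigma)\,B_e.$$

A link can use $e$ only if $e$ belongs to $G_{d_k}$, that is, only if $d_k\le\theta B_e$. The load is thus a sum of independent variables in $[0,\theta B_e]$. Apply (2.1) with $\xi=1$ and $z=\ln(10n^2)$. With probability at least $9/10$, every edge $e$ has load $\tilde O(\rho K\sigma+\theta)B_e$.

Restoring the demands $B_k<2d_k$ completes the proof. □

### 5.3 Approximation Guarantee

**Theorem 5.3.** *Fix a rational $b\in[1/2,1]$, and let $1\le h\le\log_2n$ be an integer. On instances with polynomially bounded bandwidth demands, Algorithm 1 is a $(\Xi,\ \Xi m^b,\ \Xi m^{1-b})$-algorithm, where $\Xi=n^{2/h}\log^{O(1)}n$. Its running time is $n^{O(h^2)}$ times a polynomial in the input length.*

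*Proof.* Step 2 succeeds with probability $1-o(1)$. By (3.1), one of the values tried in Step 3 lies between OPT and $2\,\mathrm{OPT}$. By Lemma 5.1, that step stops with $\Omega\le2\,\mathrm{OPT}$.

The model has at most $2n$ tree edges, $n^{O(h)}$ labels per node, and $n^{O(1)}$ constraints. Lemma 4.4 gives the running time. With probability at least $9/10$, it also gives a labeling that satisfies the hypothesis of Lemma 5.2 with $\rho=\tilde O(n^{1/h})$.

We have $K=O(n^{1/h})$, $\sigma=\tilde O(m^{1-b})$ and $\theta=\tilde O(n^{1/h}m^b)$. Lemma 5.2 therefore gives node overload $\tilde O(n^{1/h})$, cost $\tilde O(n^{2/h}m^{1-b})\,\mathrm{OPT}$, and link overload
$$\tilde O\big(n^{2/h}m^{1-b}+n^{1/h}m^b\big)=\tilde O\big(n^{2/h}m^b\big).$$
The last step uses $b\ge1/2$. The total failure probability is at most $1/5+o(1)<1/3$. □

*Proof of Theorem 1.1.* Part 2 is Corollary 3.4. For part 1, apply Theorem 5.3 with the exponent $b'=\min\{b,1\}$, which satisfies $b'\le b$ and $1-b'\le c$. The choice $h=\lceil3/\varepsilon\rceil$ gives polynomial time and $\Xi\le n^\varepsilon$ for large $n$. The choice $h=\lfloor\log_2n\rfloor$ gives quasi-polynomial time and $\Xi=\log^{O(1)}n$. □

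## 6 CONCLUDING REMARKS

This work determined the exponents of link overload and cost that are attainable for the undirected single-path VNEP, with node overload $n^\varepsilon$ and polynomially bounded bandwidth demands. Assume NP ≠ RP and ignore factors $n^\varepsilon$. Then the least attainable link overload is $\sqrt m$. For an overload $\beta=m^b$ between $\sqrt m$ and $m$, the best cost ratio is $m/\beta$. Allowing node overload as large as $m^{1-\varepsilon}$ does not improve either exponent.

The algorithm establishes a worst-case boundary. Its running time is too large for direct use, and it was not implemented. Its embeddings may also send a link through an edge smaller than that link's demand. Theorem 3.3(C) shows that this freedom is necessary for the stated guarantees.

Three questions remain. The first is whether the factors $n^\varepsilon$ can be made polylogarithmic in polynomial time. The second is whether a constant node overload suffices for the same trade-off. The third is whether powered demands are useful inside exact methods such as Branch & Price, for example to decide which virtual nodes should be branched on together.
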